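# The Limits of Minty-Type Conditions in Constrained Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the weak Minty variational inequality (MVI) can be relaxed before constrained min-max optimization becomes intractable. For an $L$-smooth objective with weak MVI parameter $\rho\le0$, existing methods need $K=|\rho|L$ to be below a constant. We show that every efficient algorithm needs such a restriction. On a product of two Euclidean balls of radius $D$ and total dimension $n$, finding an $\epsilon$-stationary point takes $K^{\Omega(n)}$ queries whenever $K$ lies between a universal constant and $LD/\epsilon$. The bound holds for randomized algorithms that see derivatives of all orders. Our second result is an algorithm with $O(K)^n\log^2(LD/\epsilon)$ queries, so the exponent is tight up to a constant factor. Finally, we consider all conditions that bound the violation of the MVI by a nondecreasing function of the residual and the distance to a solution. Up to universal constants, such a condition either lets the single-call Optimistic Gradient method reach accuracy $\epsilon$ in $O(L^2D^2/\epsilon^2)$ iterations, or forces every algorithm to make $2^{\Omega(n)}$ queries.

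## 1 Introduction

Adversarial training, generative modelling and multi-agent reinforcement learning lead to problems
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$$
in which $f$ is $L$-smooth but neither convex in $x$ nor concave in $y$. In this generality even an approximate stationary point is hard to find (Daskalakis et al., 2021; Bernasconi and Castiglioni, 2026; Bernasconi et al., 2026). Positive results therefore assume some structure. One of the weakest assumptions in common use is the *weak MVI* of Diakonikolas et al. (2021), stated in Definition 1. It allows the Minty inequality to fail by $|\rho|$ times the squared residual.

The known dimension-free guarantees require a small value of $K=|\rho|L$. Cai and Zheng (2023) show that the Optimistic Gradient (OG) method, which uses one gradient and one projection per iteration, converges for $K<1/(12\sqrt3)$. Other methods reach $K<1/2$ (Pethick et al., 2022) and $K<1$ (Alacaoglu et al., 2024).

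The usual evidence that a restriction is necessary consists of examples on which particular methods diverge. Such examples leave room for algorithms that use higher derivatives, randomness or polynomially many queries in the dimension. They also leave room for algorithms that exploit the objective $f$, which a general variational inequality does not have. This raises the following question.

> *Can any efficient algorithm solve constrained min-max problems under a Minty-type condition that is substantially weaker than the one OG already handles?* $\quad(*)$

We prove that the answer is no. Table 1 places the result among the known bounds.

| | Reference | Range of $K$ | Queries |
|---|---|---|---|
| Upper bounds | OG (Cai and Zheng, 2023) | $K<1/(12\sqrt3)$ | $O(\epsilon^{-2})$ |
| | Pethick et al. (2022) | $K<1/2$ | $O(\epsilon^{-2})$ |
| | Alacaoglu et al. (2024) | $K<1$ | $\tilde O(\epsilon^{-2})$ |
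| | **Theorem 2** | $K\ge1$ | $O(K)^n\log^2(1/\epsilon)$ |
| Lower bounds | Bernasconi et al. (2026) | no weak MVI assumed | not $\mathrm{poly}(n,1/\epsilon)$ |
| | **Theorem 1** | $K_0\le K\le1/\epsilon$ | $K^{\Omega(n)}$ |

*Table 1: Query complexity of constrained min-max optimization. Our bounds are shown for $L=D=1$, and $K_0$ is a universal constant.*

### 1.1 Our Contributions

**Contribution 1:** We prove a lower bound of $K^{\Omega(n)}$ queries for min-max problems that satisfy the weak MVI (Theorem 1). The constraints are uncoupled balls or cubes, the objective is infinitely differentiable, and the weak Minty solution is a global saddle point. The bound is exponential in $n$ even when $L$, $D$, $\rho$ and $\epsilon$ are all constants.

**Contribution 2:** We give an algorithm for every $K$ whose cost is $O(K)^n$ times a polylogarithm of the accuracy (Theorem 2). Beyond a constant threshold, the query complexity under the weak MVI is therefore $\min\{|\rho|L,\,LD/\epsilon\}^{\Theta(n)}$, up to this polylogarithmic factor.

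**Contribution 3:** We prove a dichotomy for all Minty-type conditions (Theorem 3). Up to universal constants, OG reaches every accuracy that any algorithm with subexponentially many queries can reach. In particular, every tractable scale-invariant condition of this type implies the weak MVI with $|\rho|=O(1/L)$.

The constant $K_0$ is large and we do not optimize it. We do not determine where in $[1,K_0]$ the transition occurs.

### 1.2 Related Works

**Structured Nonconvex-Nonconcave Problems.** Besides the works in Table 1, Böhm (2022) and Fan et al. (2024) study the weak MVI without constraints. Fan et al. conjecture that $1/L$ is the limit on $|\rho|$. Theorem 1 confirms the order of this limit for all algorithms. Counterexamples for specific methods appear in Pethick et al. (2022) and Gorbunov et al. (2023). Under the exact MVI, ellipsoid methods achieve logarithmic dependence on the accuracy (Anagnostides et al., 2025; see also Soleymani et al., 2026). Theorem 2 combines this cutting-plane idea with a search for proximal points.

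**Lower Bounds.** Hirsch et al. (1989) prove exponential lower bounds for Brouwer fixed points, and Rubinstein (2016) adapts their construction to the Euclidean norm using codes. Such bounds do not transfer directly to min-max problems, which can be easier than variational inequalities even for quadratics (Shugart and Altschuler, 2025). Daskalakis et al. (2021) obtain hardness with constraints that couple the players. For product constraints, Bernasconi and Castiglioni (2026) prove PPAD-hardness, and Bernasconi et al. (2026) rule out $\mathrm{poly}(n,1/\epsilon)$ queries. These results concern unstructured objectives.

**Borrowed Ideas.** Lemma 1 is a version of the tube construction of Hirsch et al. (1989); see also Lin and Sternfeld (1985). From Bernasconi and Castiglioni (2026) we take the idea of letting an outer fixed-point problem switch copies of an inner one, with a grid of regularizers that cancels the derivative of the switches. Hiding a chain by random rotations is standard (e.g., Carmon et al., 2020). We add a subspace encoding that fits both problems into a constant number of blocks with dimension-free smoothness, and a way to plant a weak Minty solution that the algorithm cannot find.

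## 2 Preliminaries

**Basic Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(z,r)$ for a closed ball. For a closed convex set $\mathcal Z$, $\Pi_{\mathcal Z}$ is the projection and $N_{\mathcal Z}$ is the normal cone operator. The graph and zero set of an operator $E$ are $\mathrm{Gra}(E)$ and $\mathrm{Zer}(E)$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz on the whole space. A *universal* constant depends on no parameter.

### 2.1 Problem Formulation

Let $\mathcal Z=\mathcal X\times\mathcal Y\subseteq\mathbb R^n$ be compact and convex. Put $F=(\nabla_xf,-\nabla_yf)$ and $E=F+N_{\mathcal Z}$. The stationary points of the min-max problem are the solutions of $0\in E(z)$. Every global saddle point is one of them.

**Definition 1 (Weak MVI).** $E$ satisfies the weak MVI with parameter $\rho\le0$ if some $z^*\in\mathrm{Zer}(E)$ has
$$\langle u,z-z^*\rangle\ge\rho\|u\|^2\qquad\forall(z,u)\in\mathrm{Gra}(E).$$

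**Definition 2 (Minty-type condition).** Let $\varphi:[0,\infty)^2\to[0,\infty)$ be nondecreasing in each argument. $E$ satisfies the *$\varphi$-MVI* if some $z^*\in\mathrm{Zer}(E)$ has
$$\langle u,z-z^*\rangle\ge-\varphi(\|u\|,\|z-z^*\|)\qquad\forall(z,u)\in\mathrm{Gra}(E).$$

By Cauchy–Schwarz, replacing $\varphi(r,s)$ by $\min\{\varphi(r,s),rs\}$ does not change the condition. We always make this replacement, so that $\varphi(r,s)\le rs$.

**Oracle Model.** An algorithm knows $\mathcal Z$ and all parameters, and its own computation is free. It may query any point of $\mathbb R^n$. In the lower bounds, a query returns the value of $f$ and its derivatives of all orders. The upper bounds use only $F$.

### 2.2 Convergence Measure

We use the tangent residual $r^{tan}(z)=\min_{u\in E(z)}\|u\|$. A point $z\in\mathcal Z$ is an *$\epsilon$-solution* if $r^{tan}(z)\le\epsilon$. For $z^+=\Pi_{\mathcal Z}[z-F(z)/L]$ we have $r^{tan}(z^+)\le2L\|z-z^+\|$. Our lower bounds thus also apply to the forward-backward residual $L\|z-z^+\|$, at the cost of a factor two and one query.

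## 3 Exponential Lower Bound for Weak MVI Problems

This section states the main result. It describes exactly how the hard instances may violate the Minty inequality, which we will need in Section 5.

**Theorem 1.** There are universal constants $c>0$, $K_0\ge2$ and $n_0$ with the following property. Let $n\ge n_0$, $K\ge K_0$, $L,D>0$ and $0<\epsilon\le LD/K$. There are Euclidean balls $\mathcal X,\mathcal Y$ of radius $D$ and total dimension $n$, and a distribution over $L$-smooth functions $f\in C^\infty(\mathbb R^n)$, such that:

1. Each $f$ has a global saddle point $z^*\in\mathcal Z$ for which every $(z,u)\in\mathrm{Gra}(E)$ with $\langle u,z-z^*\rangle<0$ satisfies
$$\|u\|>\epsilon,\qquad\|z-z^*\|\ge\frac DK,\qquad\langle u,z-z^*\rangle\ge-\frac{K\epsilon^2}{L}.\tag{1}$$
In particular, the weak MVI holds with $\rho=-K/L$.
2. Every randomized algorithm that makes at most $K^{cn}$ queries returns an $\epsilon$-solution with probability at most $K^{-cn}$.

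**Remark 1.** The theorem also holds for $\mathcal Z=[-D,D]^n$ (Appendix A.7). Taking $K=LD/\epsilon$ gives a lower bound of $(LD/\epsilon)^{\Omega(n)}$ for general smooth min-max problems on either domain.

We outline the argument here. Appendix A contains the full proof.

**Proof Sketch.** A hard Brouwer instance hides its solution at the end of a long path along which the vector field points forward. A gradient field cannot do this directly, because the function would grow along the whole path. We proceed in three steps.

1. We build a map $S$ whose approximate fixed points are hard to find. The function $\langle x-\lambda S(x),p\rangle$ then acts as a switch. For $\lambda=0$, stationarity forces $p\approx0$. For $\lambda=1$, it forces $x\approx S(x)$.
2. We control many switches by a second fixed-point problem, whose variables are the norms of the vectors $p$. At every approximate stationary point, one of the two problems has been solved. The switches live on random subspaces, so $K^{\Omega(n)}$ of them fit into $\mathbb R^n$.
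3. We give the minimizing player an extra variable $\xi$ and remove the hard part of the objective near a hidden point $\xi^*$. Near the stationary points from Step 2, we add a small slope toward $\xi^*$. This restores the Minty inequality wherever the residual is small. The slope is visible only at points that are themselves hard to find.

## 4 A Matching Upper Bound for Weak MVI Problems

The weak MVI remains useful for large $K$. It replaces $LD/\epsilon$ by $K$ in the base of the exponential.

**Theorem 2.** Let $\mathcal Z\subseteq\mathbb R^n$ be compact and convex with diameter at most $\Delta$. Suppose that $F$ is $L$-Lipschitz and that $E$ satisfies the weak MVI with $\rho=-K/L$, where $K\ge1$. For $0<\epsilon\le L\Delta$, a deterministic algorithm finds an $\epsilon$-solution with $(CK)^n\log^2(2L\Delta/\epsilon)$ queries, where $C$ is universal.

*Proof.* Set $\eta=4K/L$ and fix $z_0\in\mathcal Z$. Given a center $o\in\mathcal B(z_0,2\Delta)$, define for $z\in\mathbb R^n$
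$$z^+=\Pi_{\mathcal Z}\Big[z-\frac1L\Big(F(z)+\frac{z-o}\eta\Big)\Big],\qquad u=F(z^+)-F(z)+L(z-z^+)+\frac{o-z}\eta.$$
Then $u\in E(z^+)$, and the pair costs two queries. We first show how to find a pair with
$$\|u\|\le\epsilon\qquad\text{or}\qquad\|o-z^+-\eta u\|\le\eta\|u\|/4.\tag{2}$$

By Brouwer's theorem, $z\mapsto z^+$ has a fixed point $\bar z\in\mathcal Z$. Its residual vector is $\bar u=(o-\bar z)/\eta$. If $\|z-\bar z\|\le h$, then $\|z^+-\bar z\|\le3h$ and $\|u-\bar u\|\le9Lh$.

Consider the radii $r_j=2^{j-1}\eta\epsilon$ for $j=0,1,\dots$, up to the first that is at least $3\Delta$. For each radius, try all points of an $r_j/(1000K)$-net of $\mathcal B(o,r_j)$. The net can be chosen with at most $(2001K)^n$ points. Let $j$ be the least index with $r_j\ge\|o-\bar z\|$. Some net point gives
$$\eta\|u-\bar u\|\le0.036\,r_j,\qquad\|o-z^+-\eta u\|\le0.039\,r_j.$$
If $j=0$, then $\|u\|\le\epsilon$. Otherwise $\eta\|\bar u\|>r_j/2$, so $\eta\|u\|\ge0.46\,r_j$. In both cases (2) holds.

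Now maintain a convex body, initially $\mathcal B(z_0,2\Delta)$, and let $o$ be its centroid. Find a pair satisfying (2), and stop if $\|u\|\le\epsilon$. Otherwise
$$\langle u,o-z^*\rangle=\langle u,o-z^+\rangle+\langle u,z^+-z^*\rangle\ge\Big(\frac{3\eta}4-\frac\eta4\Big)\|u\|^2\ge\frac\epsilon L\|u\|.$$
Intersecting the body with $\{z:\langle u,o-z\rangle\ge0\}$ therefore keeps $\mathcal B(z^*,\epsilon/L)$ inside it. A cut through the centroid multiplies the volume by at most $1-1/e$ (Grünbaum, 1960). Hence there are $O(n\log(2L\Delta/\epsilon))$ rounds, and each uses $O(\log(2L\Delta/\epsilon))$ radii. ∎

**Remark 2.** On a product of balls, one forward-backward step from each point of an $\epsilon/(6L)$-net finds an $\epsilon$-solution with $O(LD/\epsilon)^n$ queries. Together with Theorems 1 and 2, this gives the complexity stated in Contribution 2 whenever $n\ge n_0$ and $\min\{K,LD/\epsilon\}\ge K_0$.

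## 5 Optimistic Gradient Under General Minty-Type Conditions

We now answer question $(*)$. Starting from $z_{-1/2}=z_0\in\mathcal Z$, the OG method analyzed by Cai and Zheng (2023) performs
$$z_{t+1/2}=\Pi_{\mathcal Z}[z_t-\eta F(z_{t-1/2})],\qquad z_{t+1}=z_{t+1/2}+\eta F(z_{t-1/2})-\eta F(z_{t+1/2}).\tag{OG}$$
The relevant measure of a Minty-type condition is its effective weak MVI constant above accuracy $\epsilon$:
$$\kappa_\varphi(\epsilon,s)=\sup_{r\ge\epsilon}\frac{L\,\varphi(r,s)}{r^2}.$$

**Theorem 3.** Consider $L$-smooth min-max problems on products of two balls of radius $D$ that satisfy the $\varphi$-MVI.

1. If $\kappa_\varphi(\epsilon,3D)\le1/48$, then OG with $\eta=1/(6L)$ finds an $\epsilon$-solution within $\lceil1296L^2D^2/\epsilon^2\rceil$ iterations, in every dimension.
2. If $\kappa_\varphi(\epsilon,D/K_0)>K_0$, then every randomized algorithm that finds an $\epsilon$-solution with probability at least $1/2$ needs $2^{\Omega(n)}$ queries.

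*Proof.* Part 1 adapts Theorem 1 of Cai and Zheng (2023). It uses their observation that $u_t=(z_t-z_{t+1})/\eta$ belongs to $E(z_{t+1/2})$. Put $e_t=z_{t+1}-z_{t+1/2}$, so that $e_{-1}=0$. By Lipschitz continuity,
$$\|e_t\|\le\tfrac16\|z_{t+1/2}-z_{t-1/2}\|\le\tfrac16\big(\eta\|u_t\|+\|e_t\|+\|e_{t-1}\|\big).$$
Let $U^2=\sum_{t=0}^{T-1}\|u_t\|^2$. Minkowski's inequality gives $(\sum_{t=0}^{T-1}\|e_t\|^2)^{1/2}\le\eta U/4$.

Suppose that $\|u_t\|>\epsilon$ for all $t<T$. The diameter of $\mathcal Z$ is at most $3D$, so $\langle u_t,z_{t+1/2}-z^*\rangle\ge-\frac\eta8\|u_t\|^2$. Summing the identity
$$\|z_t-z^*\|^2-\|z_{t+1}-z^*\|^2=\eta^2\|u_t\|^2+2\eta\langle u_t,e_t\rangle+2\eta\langle u_t,z_{t+1/2}-z^*\rangle$$
yields $9D^2\ge(1-\frac12-\frac14)\eta^2U^2>\eta^2T\epsilon^2/4$. Thus $T<1296L^2D^2/\epsilon^2$.

For Part 2, choose $r\ge\epsilon$ with $\varphi(r,D/K_0)\ge K_0r^2/L$. Since $\varphi(r,s)\le rs$, we have $r\le LD/K_0$. Apply Theorem 1 with accuracy $r$ and $K=K_0$. By (1) and the monotonicity of $\varphi$, its instances satisfy the $\varphi$-MVI. Every $\epsilon$-solution is an $r$-solution, so the lower bound applies. ∎

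**Corollary 1.** Suppose that $\varphi(tr,ts)=t^2\varphi(r,s)$ for all $t>0$. Fix $L$ and $D$. If, for every $\epsilon>0$, the problems in Theorem 3 can be solved with $2^{o(n)}$ queries, then the $\varphi$-MVI implies the weak MVI with $\rho=-K_0/L$.

*Proof.* Part 2 gives $\varphi(r,D/K_0)\le K_0r^2/L$ for all $r>0$. Homogeneity extends this to every second argument. ∎

**Example 1.** Allowing a slightly obtuse angle between $u$ and $z-z^*$ corresponds to $\varphi(r,s)=\gamma rs$ with $0<\gamma\le1$. OG reaches accuracy $O(\gamma LD)$. Improving on this by a sufficiently large constant factor takes $2^{\Omega(n)}$ queries, however small $\gamma$ is. For a sufficiently small additive violation $\theta$, the same transition occurs at accuracy $\Theta(\sqrt{L\theta})$.

## 6 Conclusion

We have shown that efficient constrained min-max optimization under the weak MVI requires $|\rho|=O(1/L)$. Beyond that range we have determined the query complexity up to a constant in the exponent and polylogarithmic factors. Up to constants, the single-call OG method covers every tractable Minty-type condition. Our results do not give the exact threshold, and they make no claim about the stronger assumption of negative comonotonicity.

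## A Missing Proofs in Section 3

The construction has integer parameters $d\ge1$ and $N\ge10$, and a parameter $\delta>0$ that is below a sufficiently small universal constant. A $C^\infty$ map is *tame* if it and its first two derivatives are bounded in Euclidean and operator norm by $\delta^{-C}$, with $C$ universal. In particular, these bounds do not depend on $d$ or $N$.

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Note that $\chi'(r)\ne0$ implies $\chi(r)>0$. Put $\omega(r)=\chi(2-r)$, which equals $1$ for $r\le1$ and $0$ for $r\ge2$.

### A.1 A Chain Without Approximate Fixed Points

**Lemma 1.** There are a universal constant $C_0$ and a map $H$ on finitely supported sequences $a=(a_j)_{j\ge1}$, with coordinates $H_j(a)\in[0,1]$, such that:

1. $\|H(a)-a\|_\infty\ge1/48$ for all $a$.
2. For each $a$ there is an integer $k\ge0$, with $k=0$ or $a_k\ge1/4$, such that $H(a')$ is supported in $[k-5,k+5]$ whenever $\|a'-a\|_\infty\le1/32$.
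3. Each $H_j$ is $C^\infty$ in any finite set of coordinates. Its first and second partial derivatives are bounded by $C_0$.

*Proof.* We construct a Lipschitz map on $\ell_\infty$ and then smooth it. All distances in this proof use the sup norm.

**The Tube.** For $\vartheta\in\mathbb R$ and $j\ge1$, let $\gamma_j(\vartheta)=(1-|\vartheta-j|)_+$. The curve $\gamma$ is $1$-Lipschitz and equals $0$ for $\vartheta\le0$. Let $\Gamma$ be its image and $r(a)=\mathrm{dist}(a,\Gamma)$. The *tube* is the set $\{r<1/8\}$. A *position* of a point $a$ in the tube is any $\vartheta\ge0$ with $\|a-\gamma(\vartheta)\|_\infty<1/8$. For any position,
$$a_j\ge\tfrac18\ \Rightarrow\ |j-\vartheta|<1,\qquad\qquad|j-\vartheta|\le\tfrac12\ \Rightarrow\ a_j>\tfrac38.\tag{3}$$
On the tube define
$$\pi_j(a)=(8a_j-2)_+,\qquad\theta(a)=\frac{\sum_jj\,\pi_j(a)}{\max\{1,\sum_j\pi_j(a)\}}.$$
If $\vartheta\ge1/2$, then (3) shows that $\sum_j\pi_j\ge1$ and that $\theta(a)$ is an average of indices within distance $1$ of $\vartheta$. If $\vartheta<1/2$, then only $\pi_1$ can be nonzero and $\theta(a)\in[0,1]$. In both cases $|\theta(a)-\vartheta|\le1$.

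Let $a,a'$ be points of the tube at distance at most $1/8$, and let $k=\lfloor\vartheta\rfloor$ for a position $\vartheta$ of $a$. At both points, only $\pi_k$ and $\pi_{k+1}$ can be nonzero. If $k\le2$, then $\theta$ is a fixed Lipschitz function of the bounded weights $\pi_1,\pi_2,\pi_3$. If $k\ge3$, then (3) shows that every position of $a'$ exceeds $2$. At both points we then have $\theta=k+\pi_{k+1}/(\pi_k+\pi_{k+1})$, with denominator at least $1$. Hence $|\theta(a)-\theta(a')|=O(\|a-a'\|_\infty)$.

**The Map.** Let $g_1$ equal $3$ on $[0,\frac1{24}]$ and $-3$ on $[\frac1{12},\infty)$. Let $g_2$ equal $1$ on $[0,\frac1{12}]$ and $0$ on $[\frac18,\infty)$. Interpolate both linearly. Set
$$H^0(a)=g_2(r(a))\;\gamma\big(\theta(a)+g_1(r(a))\big)$$
on the tube, and $H^0=0$ elsewhere. This map is bounded and has a universal Lipschitz constant. We claim that $\|H^0(a)-a\|_\infty\ge1/24$.

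- If $r(a)\le1/24$, then $H^0(a)=\gamma(\theta(a)+3)$. It has a coordinate of size at least $1/2$ at an index $j\ge\vartheta+3/2$, where $|a_j|<1/8$.
- If $r(a)>1/24$ and $H^0(a)\in\Gamma$, the claim is immediate. This covers $1/24<r(a)\le1/12$ and, since $0\in\Gamma$, all points with $H^0(a)=0$.
- Otherwise $H^0(a)$ is a nonzero multiple of $\gamma(\theta(a)-3)$. Then $\theta(a)>3$ and $\vartheta>2$. An integer $j$ nearest to $\vartheta$ has $a_j>3/8$ and $j\ge\theta(a)-3/2$, so $H^0_j(a)=0$.

**Supports.** If $H^0_j(a)\ne0$, then $|j-\vartheta|<5$. Fix any $a$ and consider the points of the tube within distance $1/16$ of it. If all their positions are below $1/2$, take $k=0$. Otherwise one of these points has a coordinate above $3/8$, say with index $k$. Then $a$ and all these points have $k$-th coordinate at least $1/4$, so all their positions are within distance less than $1$ of $k$. In either case, $H^0$ is supported in $[k-5,k+5]$ throughout the $1/16$-neighborhood of $a$.

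**Smoothing.** Let $H(a)=\mathbb E\,H^0(a+\zeta)$. Here the coordinates of $\zeta$ are independent, with a fixed $C^\infty$ density supported in $[-r_0,r_0]$. For a small universal $r_0\le1/32$ we have $\|H-H^0\|_\infty\le1/48$, which gives Properties 1 and 2. Property 3 follows by differentiating the density, since $0\le H^0_j\le1$. ∎

We now fix the remaining universal constants. Let $C_1=48(C_0+1)\sup\chi'$. Let $M_1,\dots,M_J$ list the multiples of $1/2$ in $[-110C_1-1,\,110C_1+1]$. Put $\tau=1/(2J)$. Then $3\tau<1/48$, and we assume $2\delta<\tau$.

Fix a $C^\infty$ function $\sigma:[0,\infty)\to[0,2]$ that vanishes on $[0,\tau]$, is constant on $[3,\infty)$, and satisfies
$$0\le\sigma'\le1,\qquad|\sigma(r)-\min\{r,2\}|\le2\tau.$$

### A.2 Subspace Codes

Two subspaces are *separated* if every vector within distance $2\delta$ of both has norm less than $\tau$.

Split $\mathbb R^{88k}$ into $11$ orthogonal blocks of dimension $8k$. Write $Y_{[q]}$ for the component of $Y$ in block $q\bmod11$. A *code* is a sequence of subspaces $W_1,\dots,W_N$ of dimension at most $k$, where $W_q$ lies in block $q\bmod11$. It is *valid* if any two of its subspaces in the same block are separated. Its *decoders* are
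$$\alpha_q(Y)=\sigma\big(\|\Pi_{W_q}Y\|\big)\;\omega\big(\mathrm{dist}(Y_{[q]},W_q)/\delta\big)\qquad(q\le N).$$
We set $\alpha_q=0$ for $q>N$.

**Lemma 2.** The decoders are tame and nonnegative. Moreover:

1. If $W_q$ is separated from the span of $Y_{[q]}$, then $\alpha_q$ vanishes near $Y$.
2. For a valid code, every point has a neighborhood on which all but at most $11$ decoders vanish.
3. Suppose that the code is valid, that $\mathcal Q\subseteq\{1,\dots,N\}$ lies in a set of $11$ consecutive integers, and that $Y$ is within distance $\delta$ of $\sum_{q\in\mathcal Q}W_q$. For $q\in\mathcal Q$, we have $\alpha_q(Y)=\sigma(\|\Pi_{W_q}Y\|)$ and $\|\nabla\alpha_q(Y)\|\le1$. For $q\notin\mathcal Q$, $\alpha_q$ vanishes near $Y$.

*Proof.* The functions $\sigma$ and $\omega$ are constant near $0$, and the Hessian of the Euclidean norm at radius $r$ has norm at most $1/r$. This gives tameness.

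The decoder $\alpha_q$ vanishes outside the closed set
$$\Omega_q=\{Y:\|Y_{[q]}\|\ge\tau,\ \mathrm{dist}(Y_{[q]},W_q)\le2\delta\}.$$
In Part 1, separation gives $Y\notin\Omega_q$. For a valid code, the sets $\Omega_q$ that belong to one block are disjoint, which proves Part 2.

In Part 3, the indices in $\mathcal Q$ belong to different blocks. For $q\in\mathcal Q$ we thus have $\mathrm{dist}(Y_{[q]},W_q)\le\delta$, so the factor $\omega$ equals $1$ and has zero gradient. For $q\le N$ outside $\mathcal Q$, the vector $Y_{[q]}$ is within $\delta$ of zero or of another subspace of the code. Hence $Y\notin\Omega_q$. ∎

We use two codes.

- The *inner code* lies in $\mathbb R^m$, where $m=88d$. It consists of lines spanned by unit vectors $v_1,\dots,v_N$. We call its decoders $\beta_j$.
- The *outer code* lies in $\mathbb R^{88m}$. It consists of the ranges $W_q$ of linear isometries $U_q:\mathbb R^m\to\mathbb R^{88m}$. We call its decoders $\alpha_q$.

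The formulas below make sense for any two codes. Lemmas 3–5 assume that both are valid.

### A.3 The Inner Fixed-Point Problem

For $x\in\mathbb R^m$, let $\beta(x)=(\beta_j(x))_{j\ge1}$ and define
$$S_0(x)=\sum_{j\le N}H_j(\beta(x))\,v_j,\qquad S(x)=S_0(x)-\frac{x-S_0(x)}{\sqrt{\|x-S_0(x)\|^2+\delta^2}},\qquad e(x)=\sum_{j=N-4}^N\beta_j(x).$$
The function $e$ detects the end of the chain. Passing from $S_0$ to $S$ makes the displacement a constant while keeping the map bounded. This is why a constant number $J$ of copies will suffice.

**Lemma 3.** The maps $S$ and $e$ are tame, and $\|S\|\le5$. If $\|x-S(x)\|\le1/2$, then $e(x)\ge1/4$.

*Proof.* By Lemmas 1(2) and 2(2), near any point at most $11$ decoders and at most $11$ terms of $S_0$ are not identically zero. The chain rule and Lemma 1(3) give tameness. The nonzero terms of $S_0$ lie in different blocks, so $\|S\|\le\sqrt{11}+1\le5$.

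Put $g=x-S_0(x)$. Then $\|x-S(x)\|\ge\|g\|/\sqrt{\|g\|^2+\delta^2}$, so the hypothesis implies $\|g\|\le\delta$. Write $a=\beta(x)$ and apply Lemma 2(3) with $\mathcal Q=\{j\le N:H_j(a)>0\}$. It gives
$$|a_j-H_j(a)|\le\delta+2\tau<1/48\qquad\text{for all }j\le N.$$
By Lemma 1(1), $H_j(a)>0$ for some $j>N$. By Lemma 1(2), $a_k\ge1/4$ for some $k\ge N-4$. Necessarily $k\le N$, so $e(x)\ge1/4$. ∎

### A.4 A Gradient Field With Hidden Zeros

Let $X=(X^1,\dots,X^J)$ and $P=(P^1,\dots,P^J)$, with all components in $\mathbb R^{88m}$. For $q\le N$ and $i\le J$, write
$$x^{q,i}=U_q^\top X^i,\qquad p^{q,i}=U_q^\top P^i,\qquad I_q=\sum_i\langle S(x^{q,i}),p^{q,i}\rangle.$$
Define a sequence $a=a(P)$ and the *switches* $\lambda_q$ by
$$a_q=\sum_i\alpha_q(P^i),\qquad\lambda_q(a)=\chi\big(48(H_q(a)-a_q)\big).$$
Let
$$\psi(X,P)=-\sum_{q\le N}\lambda_q(a)\,I_q+\sum_{q\le N}\sum_iM_i\,\alpha_q(P^i).\tag{4}$$

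Since $a_q\ge0$, a switch vanishes whenever $H_q(a)=0$. Near any point, at most $11$ switches and $11J$ decoder terms are therefore not identically zero. It follows that $\psi$ is tame on $\{\|P\|\le16\}$.

Choose $R_1=\delta^{-O(1)}$ such that $\|\nabla_P[\omega(\|P\|/8)\psi]\|\le R_1-1$ everywhere. Here and below, such bounds are fixed functions of $\delta$ that work for all valid codes, so they reveal nothing about the codes. With $\varpi=\omega(\|X\|/R_1)\,\omega(\|P\|/8)$, set
$$\Psi=\varpi\psi,\qquad G=\langle X,P\rangle+\Psi,$$
$$b=\varpi\cdot\chi\Big(4\sum_{q=N-4}^Na_q+4\sum_{q\le N}\sum_i\lambda_q(a)\,e(x^{q,i})\Big).$$
The functions $\Psi$ and $b$ are tame and vanish outside the ball of radius $R=2R_1+16$. Also $0\le b\le1$.

**Lemma 4.** If $\|\nabla G(X,P)\|\le\delta$, then $b(X,P)=1$.

*Proof.* **The Cutoffs Are Inactive.** We have $\|\nabla_PG-X\|\le R_1-1$. Hence $\|X\|<R_1$, and the first factor of $\varpi$ equals $1$ near the point.

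Let $\mathcal Q=\{q\le N:\lambda_q(a)>0\}$. Every $q\in\mathcal Q$ has $0\le a_q<H_q(a)\le1$, so $\mathcal Q$ lies in a set of $11$ consecutive integers. By (4),
$$\nabla_{X^i}G-P^i\in\sum_{q\in\mathcal Q}W_q.$$
Thus Lemma 2(3) applies to every $P^i$. For $q\notin\mathcal Q$ we get $a_q=0$. For $q\in\mathcal Q$ we get $\sum_i\sigma(\|p^{q,i}\|)=a_q<1$, and therefore
$$\sum_i\|p^{q,i}\|\le1+2\tau J=2,\qquad|I_q|\le10.\tag{5}$$
In particular $\|P\|\le2\sqrt{11}+\delta<8$. So $\varpi=1$ near the point.

**Some Switch Is Fully On.** We have shown that $a_q\le H_q(a)$ for every $q\ge1$. By Lemma 1(1), some $q$ has $H_q(a)-a_q\ge1/48$. If $q>N$, then Lemma 1(2) gives $a_k\ge1/4$ for some $k\in[N-4,N]$, and $b=1$. Assume from now on that $q\le N$. Then $\lambda_q(a)=1$.

**One Copy Solves the Inner Problem.** Define
$$\Delta_q=-\sum_{q'\le N}\frac{\partial\lambda_{q'}}{\partial a_q}(a)\;I_{q'}.$$
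Each partial derivative is bounded by $C_1$ and vanishes unless $q'\in\mathcal Q$. By (5), $|\Delta_q|\le110C_1$. Choose $i$ with $|\Delta_q+M_i|\le1/4$.

The other indices in $\mathcal Q$ belong to other blocks, and the decoders with indices outside $\mathcal Q$ vanish near $P^i$. Differentiating (4) therefore gives
$$U_q^\top\nabla_{P^i}G=x^{q,i}-S(x^{q,i})+(\Delta_q+M_i)\,U_q^\top\nabla\alpha_q(P^i).$$
Since $\|\nabla\alpha_q(P^i)\|\le1$, we obtain $\|x^{q,i}-S(x^{q,i})\|\le\delta+1/4\le1/2$. Lemma 3 gives $e(x^{q,i})\ge1/4$, so $b=1$. ∎

### A.5 Planting a Weak Minty Solution

Make the orthogonal change of variables $x=(X+P)/\sqrt2$, $y=(X-P)/\sqrt2$, and write $w=(x,y)$. Then
$$G(w)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\Psi(w).$$
Give the minimizing player an extra variable $\xi\in\mathbb R^{d'}$, where $d'\ge d$. For a radius $D\ge1$, let
$$\mathcal X=\{(x,\xi):\|(x,\xi)\|\le D\},\qquad\mathcal Y=\{y:\|y\|\le D\}.$$
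Choose $\xi^*$ with $\|\xi^*\|\le D/2$, and put $s=\|\xi-\xi^*\|/D$. On $\mathcal Z$ we have $s\le2$.

Fix two nondecreasing $C^\infty$ functions on $[0,\infty)$, both constant on $[4,\infty)$.

- $h_1$ satisfies $h_1(s)=s$ on $[0,2]$ and $h_1\le3$.
- $h_2$ vanishes on $[0,1]$ and satisfies $h_2'\ge1$ on $[2,3]$.

Choose $B=\delta^{-O(1)}$ and $\mu=\delta^{O(1)}\le1$ with
$$B\ge1+\sup\chi'\cdot\sup|\Psi|,\qquad3\mu\sup\|\nabla b\|\le\delta/2.$$
The objective is
$$f(x,\xi,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\Phi(w,s),$$
$$\Phi(w,s)=\chi(s/\delta-2)\,\big[\Psi(w)+\mu\,h_1(s)\,b(w)\big]+B\,h_2(s/\delta).\tag{6}$$

The function $\Phi$ is tame and vanishes for $s\le\delta$. So $f$ is $C^\infty$, and there is $\Lambda=\delta^{-O(1)}$, independent of $D$ and at least $R$, such that $f$ is $\Lambda$-smooth and
$$|\partial_s\Phi|\le\Lambda,\qquad R\,\|\nabla_wf\|\le\Lambda\quad\text{whenever }\|w\|\le R.$$
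Put $\epsilon_0=\delta\mu/R\le\delta/2$. Let $z^*$ be the point with $w=0$ and $\xi=\xi^*$.

**Lemma 5.** Suppose that $D\ge8\Lambda^2/\epsilon_0$.

1. The point $z^*$ is a global saddle point of $f$.
2. If $z\in\mathcal Z$ and $\|\nabla_wf(z)\|>\epsilon_0$, then $r^{tan}(z)>\epsilon_0/2$.
3. Every $(z,u)\in\mathrm{Gra}(E)$ with $\langle u,z-z^*\rangle<0$ satisfies
$$\|u\|>\epsilon_0/2,\qquad\|z-z^*\|\ge2\delta D,\qquad\langle u,z-z^*\rangle\ge-\Lambda.$$

*Proof.* Differentiating (6) and using the choice of $B$, we find that $\partial_s\Phi\ge0$ everywhere, and
$$s\,\partial_s\Phi\ge2\quad(2\delta\le s\le3\delta),\qquad\qquad s\,\partial_s\Phi\ge3\delta\mu\,b(w)\quad(3\delta\le s\le2).\tag{7}$$
Write $F_w=(\nabla_xf,-\nabla_yf)$, so that $\|F_w\|=\|\nabla_wf\|$. If $\|w\|\ge R$ or $s\le2\delta$, then $F_w=w$.

**Part 1.** We have $\Phi(w,s)\ge\Phi(w,0)=0$. Hence $f(x,\xi,0)\ge0=f(z^*)\ge f(0,\xi^*,y)$.

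**Part 2.** Every $u\in E(z)$ equals $F(z)+(\nu x,\nu\xi,\nu'y)$ with $\nu,\nu'\ge0$. A multiplier can be positive only if its constraint is active.

If $\|w\|\ge R$, the $w$-component of $u$ has norm at least $\|w\|>\epsilon_0$. Suppose that $\|w\|<R$, so that $\nu'=0$. If $\nu R\le\epsilon_0/2$, the $w$-component of $u$ has norm above $\epsilon_0/2$. Otherwise $\|\xi\|\ge D-R\ge D/2$, and the $\xi$-component has norm at least
$$\frac{\epsilon_0D}{4R}-\frac\Lambda D\ge\Lambda>\epsilon_0.$$

**Part 3.** Normal vectors at $z$ have nonnegative inner product with $z-z^*$. Therefore
$$0>\langle u,z-z^*\rangle\ge\langle F(z),z-z^*\rangle=\langle F_w,w\rangle+s\,\partial_s\Phi.$$
This forces $\|w\|<R$ and $s>2\delta$. Thus $\|z-z^*\|\ge2\delta D$, and
$$\langle u,z-z^*\rangle\ge-R\|F_w\|+s\,\partial_s\Phi\ge-\Lambda.\tag{8}$$

Suppose that $\|F_w\|\le\epsilon_0$, so that $R\|F_w\|\le\delta\mu$. If $s\le3\delta$, then (7) makes the middle expression in (8) positive. If $s>3\delta$, then
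$$\|\nabla G(w)\|\le\epsilon_0+3\mu\|\nabla b(w)\|\le\delta.$$
Lemma 4 gives $b(w)=1$, and (7) again makes that expression positive. Both cases contradict the hypothesis. So $\|F_w\|>\epsilon_0$, and Part 2 gives $\|u\|>\epsilon_0/2$. ∎

### A.6 Proof of Theorem 1

**The Distribution.** The variable $w$ has dimension $2\cdot88^2Jd$. Given $n\ge n_0:=2\cdot88^2J+1$, take
$$d=\lfloor n/n_0\rfloor,\qquad d'=n-2\cdot88^2Jd\ge d,\qquad N=\lfloor\delta^{-d/4}\rfloor.$$
Draw each $v_j$ and each isometry $U_q$ uniformly within its block. Draw $\xi^*$ uniformly from the ball of radius $D/2$. All draws are independent.

By Proposition 1, both codes are valid with probability at least $1-2N^2\delta^{2d}\ge1/2$. The hard distribution is this law conditioned on validity. We first analyze the unconditioned law. Fix the random seed of the algorithm, treat its output as a final query, and suppose that it makes at most $N/10$ queries in total.

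**Each Query Reveals at Most Five Indices.** Let $\Psi_\ell$ be obtained from $\Psi$ by replacing all inner and outer decoders of index above $\ell$ by zero. By Lemma 1(2), $\Psi_\ell$ depends only on the $v_j$ and $U_j$ with $j\le\ell+5$. Define
$$f_\ell=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\Psi_\ell(w)+B\,h_2(4).$$
Call a point *$\ell$-generic* if the following hold.

- (i) For all $\ell<q\le N$ and all $i$, $W_q$ is separated from the span of $P^i_{[q]}$.
- (ii) For all $\ell<j\le N$, all $q\le\ell+5$ and all $i$, the span of $v_j$ is separated from the span of $x^{q,i}_{[j]}$.
- (iii) $s>4\delta$.

Let $\ell<N-4$. Near an $\ell$-generic point, (i) and Lemma 2(1) make the outer decoders of index above $\ell$ vanish. So $\lambda_q=0$ there for $q>\ell+5$. In the remaining terms, (ii) makes the inner decoders of index above $\ell$ vanish. Together with (iii), this shows that
$$b=0\qquad\text{and}\qquad f=G+B\,h_2(4)=f_\ell\qquad\text{near the point.}\tag{9}$$

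Consider a reference run in which query number $k$ is answered using $f_\ell$ with $\ell=5(k-1)$. Query $k$ of this run depends only on the $v_j$ and $U_j$ with $j\le\ell$. It is independent of $\xi^*$ and of the $U_q$ with $q>\ell$. Its vectors $x^{q,i}$ are independent of the $v_j$ with $j>\ell$.

By Proposition 1, each requirement in (i) and (ii) fails with probability at most $\delta^{2d}$. By a volume comparison, (iii) fails with probability at most $(8\delta)^d$. The probability that some query of the reference run is not generic is thus at most
$$2JN^3\delta^{2d}+N(8\delta)^d\le\delta^{d/2}.$$

If all its queries are generic, then (9) and induction show that the true run equals the reference run. If the codes are also valid, then (9) and Lemma 4 give $\|\nabla_wf\|>\delta>\epsilon_0$ at the output. For $D\ge8\Lambda^2/\epsilon_0$, Lemma 5(2) shows that the output is not an $\epsilon_0/2$-solution. After conditioning on validity and averaging over the seed, the success probability is at most $2\delta^{d/2}$.

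**Rescaling.** Choose a universal $C_2\ge1$ with $16\Lambda^3/\epsilon_0^2\le\delta^{-C_2}$. Given $K$, set $\delta=K^{-1/C_2}$. This is small enough if $K_0$ is large.

Let $L,D,\epsilon$ now be the parameters of the theorem, and put $t=2\Lambda\epsilon/(L\epsilon_0)$. Carry out the construction with radius
$$\frac Dt\ge\frac{K\epsilon_0}{2\Lambda}\ge\frac{8\Lambda^2}{\epsilon_0},$$
and replace $f$ by $z\mapsto(Lt^2/\Lambda)f(z/t)$. The new function is $L$-smooth, and the balls have radius $D$. Residuals are multiplied by $Lt/\Lambda$, so $\epsilon_0/2$ becomes $\epsilon$. The bound $\Lambda$ in Lemma 5(3) becomes
$$Lt^2=\frac{4\Lambda^2}{\epsilon_0^2}\cdot\frac{\epsilon^2}L\le\frac{K\epsilon^2}L.$$
Since $2\delta\ge1/K$, this proves (1).

Finally, $d\ge n/(2n_0)$. For a small universal $c>0$ we therefore have $K^{cn}+1\le N/10$ and $2\delta^{d/2}\le K^{-cn}$. ∎

### A.7 Cubes

For $\mathcal Z=[-D,D]^n$, draw $\xi^*$ uniformly from $[-D,D]^{d'}$ and put $s=\|\xi-\xi^*\|/(D\sqrt{d'})$. We still have $s\le2$ on $\mathcal Z$. The unit ball of $\mathbb R^{d'}$ has volume at most $(2\pi e/d')^{d'/2}$, so (iii) fails with probability at most $(9\delta)^d$.

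In Lemma 5(2), the $w$-component of a normal vector vanishes if $\|w\|<R$, and it always has nonnegative inner product with $w$. So that conclusion still holds. The rest of the proof is unchanged.

## B Auxiliary Propositions

**Proposition 1.** Let $W$ be a uniformly random subspace of $\mathbb R^{8k}$ of a given dimension between $1$ and $k$. Let $W'$ be a fixed subspace of dimension at most $k$. If $\delta$ is below a universal constant, then $W$ and $W'$ are separated with probability at least $1-\delta^{2k}$.

*Proof.* The claim is clear for $W'=\{0\}$, because $2\delta<\tau$. Otherwise put $t=8\delta/\tau$. If the subspaces are not separated, some unit vector is within $2\delta/\tau$ of both. Then there are unit vectors in $W$ and $W'$ at distance at most $t$.

Write $W$ as a uniformly random rotation of a fixed subspace. Take $t$-nets of the unit spheres of that subspace and of $W'$, each of size at most $(3/t)^k$. Some rotated point of the first net must be within $3t$ of a point of the second.

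A uniform unit vector in $\mathbb R^{8k}$ is within distance $r\le1$ of a fixed unit vector with probability at most $r^{8k-1}$. By the union bound, the failure probability is at most
$$(3/t)^{2k}(3t)^{8k-1}\le(3^{10}t^5)^k\le\delta^{2k}.\qquad∎$$
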